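# A short proof of noise-induced collapse in linear recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network with noisy units pays for every signal it reads out, and if its weights are also penalized, its best option may be to output nothing. When exactly does this happen? Vastola and Rajan recently answered this question for a linear recurrent neural network (RNN) trained to integrate white noise, by computing the critical noise level at which the learned filter collapses. Their derivation involves successive minimizations, a pair of tangency conditions, and an elimination leading to a cubic equation. Here, we show that the entire phase boundary follows from one elementary inequality. The inequality proves collapse at and above the critical noise level, and its equality case supplies a network that beats the trivial one at every lower noise level. The argument uses no derivatives, and it identifies the root of the cubic as the ratio of readout to read-in weight at the transition.

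## 1 Introduction

Linear RNNs are among the few recurrent models whose learning can be followed analytically (Proca et al., 2025; Bordelon et al., 2025). When such a network starts from small weights and learns leaky integration, its weights first align with a single direction, after which three scalars describe it (Bordelon et al., 2025). Vastola and Rajan (2026) added intrinsic noise and a weight penalty to this model. They found a *phase transition*: past an explicit noise level, the optimal aligned network has zero output.

Collapse of this kind is familiar from feedforward networks. Ziyin et al. (2022) show that zero is the global minimum of a two-layer linear network exactly when the input-output correlation is at most the geometric mean of the two weight penalties. Ziyin and Ueda (2022) and Chakravarty et al. (2026) study the resulting phase transition, in which a quadratic term changes sign against a positive quartic term. The recurrent problem has an extra difficulty. The network also chooses its *decay rate*, which affects both signal and noise, so collapse requires that every rate fail.

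The only derivation of the recurrent phase boundary that we know of is the original one (Vastola and Rajan, 2026, Appendix E). It minimizes over a scale ratio and then over an amplitude, and asks that the resulting function of the rate vanish together with its derivative. It then solves these two conditions parametrically and simplifies a cubic by a change of variables. In this work, we bound the objective at all rates simultaneously, which makes each of those steps unnecessary.

We make the following contributions.

- We show that **one chain of three elementary estimates gives the exact phase boundary**, for all parameter values and including the boundary itself.
- We **recover the optimal weights by completing a square**.
- As a supplement, we show that **the same inequality forces gradient flow to collapse** at and above the boundary, and we prove convergence to the optimum below it.

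The model, the phase boundary, and the formulas for the optimal weights are due to Vastola and Rajan. Our contribution is the proof, which is contained in Secs. 3 and 4 and uses none of their intermediate results.

## 2 Mathematical formulation

Consider an RNN with state $\mathbf z\in\mathbb R^N$, dynamics

$$
\dot{\mathbf z}=(\mathbf W-\gamma\mathbf I)\mathbf z+x(t)\,\mathbf u+\mathbf G\,\boldsymbol\eta(t),\qquad \mathbf z(0)=\mathbf 0,
$$

and output $y=\mathbf v^T\mathbf z$. The input $x$ and the components of $\boldsymbol\eta$ are independent unit white noises, $\gamma>0$ is a leak rate, and $\mathbf S:=\mathbf G\mathbf G^T$ is the noise covariance. The target output is the input filtered by $e^{-c_*t}$, where $c_*>0$.

The phase boundary concerns *aligned* networks. These have

$$
\mathbf u=u\,\mathbf u_0,\qquad \mathbf v=v\,\mathbf u_0,\qquad \mathbf W=(\gamma-c)\,\mathbf u_0\mathbf u_0^T,
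$$

where $u,v\in\mathbb R$, $c>0$, and $\mathbf u_0$ is a unit eigenvector of $\mathbf S$ with eigenvalue $\sigma^2\ge0$. Early learning favors the smallest such eigenvalue (see Appendix A).

### 2.1 Objective function

The objective is half the long-time mean squared error, plus a penalty of strength $\kappa>0$ on $\mathbf u$ and $\mathbf v$. An aligned network passes its input through the filter $uv\,e^{-ct}$ and an independent unit white noise through the filter $\sigma v\,e^{-ct}$. By the Itô isometry, the objective is

$$
J=\frac12\int_0^\infty\Big[(uv\,e^{-ct}-e^{-c_*t})^2+\sigma^2v^2e^{-2ct}\Big]dt+\frac\kappa2(u^2+v^2). \tag{1}
$$

Write $J_0:=1/(4c_*)$ for its value at the *trivial solution* $u=v=0$. Evaluating the integral gives

$$
\boxed{\;J(u,v,c)=J_0+\frac{(u^2+\sigma^2)v^2}{4c}+\frac\kappa2(u^2+v^2)-\frac{uv}{c+c_*}\;} \tag{2}
$$

Only the last term can be negative, so $J<J_0$ requires $uv>0$.

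### 2.2 Learning dynamics

Learning is the gradient flow $\frac{d}{d\tau}(u,v,c)=-\nabla J$ in a training time $\tau\ge0$. It is not needed until Sec. 5.

## 3 One inequality determines the phase boundary

### 3.1 The phase boundary

Let $q>0$ be the unique real solution of

$$
q(1+q^2)=2\kappa c_*. \tag{3}
$$

The left side is increasing and equals $2$ at $q=1$, so $q<1$ exactly when $\kappa c_*<1$. The identity $\sinh3\theta=4\sinh^3\theta+3\sinh\theta$ gives the closed form

$$
q=\frac{2}{\sqrt3}\sinh\Big[\frac13\operatorname{arsinh}\big(3\sqrt3\,\kappa c_*\big)\Big].
$$

Define

$$
\boxed{\;\sigma^2_{\rm crit}:=\frac{(1-q^2)^2}{q}\ \text{ if }\kappa c_*<1,\qquad \sigma^2_{\rm crit}:=0\ \text{ if }\kappa c_*\ge1\;}
$$

**Theorem (Vastola and Rajan, 2026).** *Let $c_*,\kappa>0$ and $\sigma^2\ge0$.*

*(a) If $\sigma^2\ge\sigma^2_{\rm crit}$, the minimizers of $J$ are exactly the points with $u=v=0$.*

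*(b) If $\sigma^2<\sigma^2_{\rm crit}$, then $J$ has a minimum strictly below $J_0$, and every minimizer has $uv>0$.*

*(c) Define $r(c):=\sqrt{1+\sigma^2/(2\kappa c)}$ and $h(c):=1/(c+c_*)-\kappa r(c)$, and write $[h]_+:=\max(h,0)$. For each $c>0$,*

$$
\min_{u,v}J=J_0-c\,[h(c)]_+^2,
$$

*and this minimum is attained exactly when $u=r(c)\,v$ and $uv=2c\,[h(c)]_+$.*

### 3.2 A sharp lower bound on the objective

We claim that, for all $u,v\in\mathbb R$ and $c>0$,

$$
\boxed{\;J\ \ge\ J_0+\frac{v^2}{4c}\big(u^2+\sigma^2-\sigma^2_{\rm crit}\big)\;} \tag{4}
$$

By Eq. 2, this is the same as

$$
\frac{uv}{c+c_*}\le\frac{\sigma^2_{\rm crit}v^2}{4c}+\frac\kappa2(u^2+v^2). \tag{5}
$$

If $\kappa c_*\ge1$, Eq. 5 follows from $2uv\le u^2+v^2$ and $1/(c+c_*)\le\kappa$. Suppose then that $\kappa c_*<1$, so that $0<q<1$.

**Proving the bound.** Split $qu+v=a+b$, with $a:=(1-q^2)v$ and $b:=q(u+qv)$. Then

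$$
\frac{4q\,uv}{c+c_*}
\ \le\ \frac{(a+b)^2}{c+c_*}
\ \le\ \frac{a^2}{c}+\frac{b^2}{c_*}
\ \le\ \frac{(1-q^2)^2v^2}{c}+\frac{q^2(1+q^2)}{c_*}(u^2+v^2). \tag{6}
$$

The first step is $(qu+v)^2=4q\,uv+(qu-v)^2$. The second is the classical fractional form of the Cauchy–Schwarz inequality, which is an equality when $a/c=b/c_*$. The third is $(1+q^2)(u^2+v^2)=(u+qv)^2+(qu-v)^2$. Dividing Eq. 6 by $4q$ and using Eq. 3 gives Eq. 5.

**The equality case.** If $v=qu$, the first and third steps are equalities. In that case $a=(1-q^2)v$ and $b=(1+q^2)v$, so Eq. 4 is an equality along the line

$$
v=qu,\qquad c=c_*\,\frac{1-q^2}{1+q^2}. \tag{7}
$$

### 3.3 Reading off the two phases

**At or above the critical noise level.** If $\sigma^2\ge\sigma^2_{\rm crit}$, Eq. 4 gives $J>J_0$ whenever $uv\ne0$. If $uv=0$, Eq. 2 gives $J>J_0$ unless $u=v=0$. This proves (a).

**Below the critical noise level.** If $\sigma^2<\sigma^2_{\rm crit}$, then $\kappa c_*<1$. Choose a point on the line in Eq. 7 with $0<u^2<\sigma^2_{\rm crit}-\sigma^2$. Since Eq. 4 is an equality there, $J<J_0$, and hence every minimizer has $uv>0$. This proves (b) except for the existence of a minimizer, which we check next.

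## 4 Completing a square gives the optimal weights

Fix $c$ and write $n:=uv$ for the filter amplitude. The terms of Eq. 2 that are proportional to $u^2$ or $v^2$ alone sum to

$$
\frac\kappa2(u^2+r^2v^2)=\frac\kappa2(u-rv)^2+\kappa rn.
$$

Therefore

$$
J=J_0+\frac{n^2}{4c}-h\,n+\frac\kappa2(u-rv)^2. \tag{8}
$$

Points with $n<0$ have $J>J_0$ and are never optimal. Every $n\ge0$ can be realized with $u=rv$, which removes the last term. The remaining parabola has its minimum over $n\ge0$ at $n=2c[h]_+$, with value $J_0-c[h]_+^2$. This proves (c).

Finally, $c[h(c)]_+^2$ is continuous, is at most $c/c_*^2$, and vanishes for $c\ge1/\kappa$. It therefore attains its maximum on $(0,\infty)$, so $J$ has a minimizer. This completes the proof of the theorem. $\blacksquare$

## 5 Learning follows the same phase boundary

The theorem describes optima. Vastola and Rajan also illustrate the transition with learning trajectories, and the following two statements make that behavior precise (see Appendix B).

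- If $\sigma^2\ge\sigma^2_{\rm crit}$, gradient flow has $(u,v)\to(0,0)$ from every initial condition.
- If $\sigma^2<\sigma^2_{\rm crit}$, the minimizer is unique up to $(u,v)\to(-u,-v)$, and every trajectory that reaches $J<J_0$ converges to a minimizer.

Some condition on the trajectory is needed in the second statement, because every point with $u=v=0$ is stationary.

**Frozen read-in and readout scales.** For completeness, we record their second transition, whose original argument is already short. If $u=v=1$ are held fixed, Eq. 2 gives

$$
\frac{dc}{d\tau}=\frac1{4c^2}\left[1+\sigma^2-\Big(\frac{2c}{c+c_*}\Big)^2\right].
$$

The ratio $2c/(c+c_*)$ increases from $0$ to $2$. For $\sigma^2<3$, the rate therefore converges to $c_*\sqrt{1+\sigma^2}/(2-\sqrt{1+\sigma^2})$. For $\sigma^2\ge3$, it increases without bound.

## 6 Discussion

We derived the amplitude-collapse boundary from a lower bound on the objective that is exact along one line in parameter space. A single calculation thus handles both phases. There is no need to locate the best decay rate, or to argue that a tangency point is a global optimum.

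The proof also explains the form of the answer. Eq. 6 holds for *every* $q\in(0,1)$, and it pays for the signal term with a noise cost and a weight cost. The cubic in Eq. 3 says that the weight cost equals the penalty actually imposed, and the matching noise cost is then $\sigma^2_{\rm crit}$. The variable $q$, which Vastola and Rajan introduce as an algebraic substitution, is the ratio $v/u$ along which a nontrivial solution first appears (Eq. 7). For weak penalties, $q\sim2\kappa c_*$, so this ratio is small and $\sigma^2_{\rm crit}\sim1/(2\kappa c_*)$.

**Limitations and future work.** Like the original result, the theorem concerns aligned networks and a target with one time scale. It does not assert that aligned networks are optimal among all recurrent weight matrices. Likewise, the alignment calculation in Appendix A treats only the leading-order dynamics near zero weights. It would be interesting to know whether a splitting like the one in Eq. 6 gives sharp boundaries for oscillatory or multi-time-scale targets.

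## Appendix A: Origin of the aligned form

In this appendix, we recall why early learning selects the least noisy direction. This calculation is due to Vastola and Rajan (2026), and the proof of the theorem does not use it. With $\alpha:=1/(c_*+\gamma)$, their leading-order equations near zero weights are

$$
\frac{d\mathbf u}{d\tau}=\alpha\mathbf v-\kappa\mathbf u,\qquad
\frac{d\mathbf v}{d\tau}=\alpha\mathbf u-\frac{\mathbf S\mathbf v}{2\gamma}-\kappa\mathbf v,\qquad
\frac{d\mathbf W}{d\tau}=\alpha^2\mathbf v\mathbf u^T-\frac{\mathbf v\mathbf v^T\mathbf S}{4\gamma^2}.
$$

Work in an eigenbasis of $\mathbf S$ with eigenvalues $s_i$, and define $\rho_i\in(0,1]$ by $1/\rho_i-\rho_i=s_i/(2\gamma\alpha)$. Substitution shows that

$$
u_i+\rho_iv_i\propto e^{(\alpha\rho_i-\kappa)\tau},\qquad
\rho_iu_i-v_i\propto e^{-(\alpha/\rho_i+\kappa)\tau}.
$$

Since $\rho_i$ strictly decreases with $s_i$, the least noisy eigenspace dominates. Let $\mathbf P$ be the orthogonal projection onto it, let $\rho$ be the corresponding $\rho_i$, and put $\lambda:=\alpha\rho-\kappa$. Then

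$$
e^{-\lambda\tau}(\mathbf u,\mathbf v)\to(\mathbf w,\rho\mathbf w),\qquad
\mathbf w:=\frac{\mathbf P[\mathbf u(0)+\rho\,\mathbf v(0)]}{1+\rho^2}.
$$

If $\lambda>0$, integrating the third equation shows that $e^{-2\lambda\tau}\mathbf W$ tends to a multiple of $\mathbf w\mathbf w^T$. For $\mathbf w\ne\mathbf 0$, this is the aligned form with $\mathbf u_0=\mathbf w/\|\mathbf w\|$.

## Appendix B: Convergence of learning dynamics

In this appendix, we prove the two convergence statements of Sec. 5. Write $n:=uv$ and $R:=u^2+v^2$.

**The flow exists for all time.** Since $J\ge0$ by Eq. 1, the time integral of the squared speed is at most the initial value of $J$. Trajectories are therefore bounded on bounded time intervals. Also,

$$
\frac{dc}{d\tau}\ge\frac{n^2}{4c^2}-\frac{n}{(c+c_*)^2}\ge-\frac{c^2}{(c+c_*)^4}\ge-\frac{c}{c_*^3},
$$

so $c$ cannot reach zero in finite time.

**Collapse at or above the boundary.** Write $J=J_0+n^2/(4c)+Q$, where $Q$ is a quadratic form in $(u,v)$. Eq. 5 gives $Q\ge0$, and homogeneity gives

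$$
\frac{dR}{d\tau}=-\frac{2n^2}{c}-4Q.
$$

If $Q\ge\kappa R/4$, this is at most $-\kappa R$. Otherwise, the bound $Q\ge\kappa R/2-n/(c+c_*)$ implies $n>\kappa R(c+c_*)/4$. Since $(c+c_*)^2\ge4cc_*$, we then have $n^2/c\ge\kappa^2c_*R^2/4$. In both cases

$$
\frac{dR}{d\tau}\le-\min\big(\kappa R,\ \kappa^2c_*R^2/2\big),
$$

so $R\to0$.

**Uniqueness below the boundary.** Consider a critical point with $J<J_0$, so that $n>0$. Stationarity under $(u,v)\to(tu,v/t)$ gives $u=rv$. Stationarity of Eq. 8 under $(u,v)\to(tu,tv)$ then gives $n=2ch$. Substitute these relations and $\sigma^2=2\kappa c(r^2-1)$ into

$$
\frac{n^2+\sigma^2v^2}{4c^2}=\frac{n}{(c+c_*)^2},
$$

which is the condition $\partial_cJ=0$. The result is

$$
\frac{c_*-c}{(c+c_*)^2}=\frac{\kappa}{r(c)}.
$$

The right side is positive and nondecreasing in $c$, while the left side strictly decreases wherever it is positive. At most one $c$ solves this equation, and it determines $(u,v)$ up to a common sign. By part (b) of the theorem, these two points exist and are the minimizers.

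**Convergence below the boundary.** Suppose $J\le J_0-\delta$ for some $\delta>0$. Eq. 1 gives $R\le2J_0/\kappa$. Eq. 2 gives $n/(c+c_*)\ge\delta+n^2/(4c)$, and hence

$$
\frac{\delta c_*^2}{4}\le\frac{c_*n}{4}\le c\le\frac n\delta.
$$

This sublevel set is therefore compact in $\mathbb R^2\times(0,\infty)$, and a trajectory that enters it stays there. The limit set of a gradient trajectory confined to a compact set is nonempty, connected, and made of critical points. It must therefore be one of the two minimizers. $\blacksquare$
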